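# Proportional Participatory Budgeting with Bounded Landslides

Claude

*Autonomous unpublished manuscript*

In participatory budgeting (PB), a proportional outcome can lose by a landslide: another feasible outcome may at least double the utility of many voters while making only a few worse off. We ask how small the ratio between these two numbers can be kept. Under Equal Shares, with or without bounded overspending, it can be linear in the number of voters. We give a rule whose ratio is $O(\log(2\Delta)\,(1/\varepsilon+\log 2k))$ for all additive utilities. Here $\Delta$ is the spread of a voter's positive project utilities, and $k$ is the largest number of selected projects that she can support. For approval ballots with cost utilities, the rule satisfies extended justified representation (EJR) up to a voter's most valuable project, for groups that can pay for their proposal with $\varepsilon$ times the largest project cost to spare. For general additive utilities it satisfies a uniform version of this axiom, and for that version the ratio is optimal up to a constant factor when $k\ge3$ and $\varepsilon=O(1/\log k)$ is at most $1/4$. A variant of the rule approximates the core. We do not know how to compute either rule in polynomial time, but a version with slightly weaker proportionality runs in polynomial time against any efficiently searchable family of alternatives.

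## 1 Introduction

A PB election selects projects of different costs, within a fixed budget, on the basis of the voters' ballots. A proportional rule lets each like-minded group direct a part of the budget that corresponds to its size. The usual formalization is EJR [Aziz et al., 2017], which the Method of Equal Shares provides up to one project [Peters and Skowron, 2020, Peters et al., 2021]. Even the core up to one project is now known to be attainable [Becker et al., 2026, Skowron, 2026a].

Papasotiropoulos et al. [2024] describe three situations in which the outcome of Equal Shares is hard to defend.

**Underspending.** Money remains unused, although it could fund a project for voters who have received nothing.

**Helenka Paradox.** A cheap project with 11 supporters blocks an expensive one with 403 supporters.

**Tail Utilities.** The selected project is better for one voter, whereas 99 voters value another project fifty times as much.

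They respond with the Method of Equal Shares with Bounded Overspending (BOS). It resolves these examples at the price of a weaker guarantee: a group $S$ among $n$ voters may fall short of EJR by $\frac{n-|S|}{2|S|}c^*$, where $c^*$ is the largest project cost.

The three situations have a common form. Some feasible outcome at least doubles the utility of many voters, and few voters lose anything. We call the largest proportion between these two numbers the *landslide ratio* of the selected outcome. In the examples it is $\infty$, $403/11$ and $99$. This leads to our question: how much proportionality must be given up to keep the landslide ratio small in *every* election?

BOS does not keep it small, since its ratio can be $n/6$ (Proposition 2). We propose the *Method of Priced Reserve*, which asks each group to leave a margin of $\varepsilon c^*$ in its share of the budget. Its landslide ratio is at most
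$$31\log(2\Delta)\,(H_k+1/\varepsilon),$$
where $H_k$ is the $k$-th harmonic number (Theorem 8). The bound holds against all feasible alternatives and does not depend on the number of voters. For approval ballots with cost utilities, every group falls short of EJR by at most $(2+\varepsilon)c^*$, whatever its size (Corollary 11). For general additive utilities the rule satisfies a uniform version of EJR, in which a proposal is valued at its worst utility per unit of cost.

For this uniform axiom the trade-off is tight. The best possible ratio is $\Theta(\log(2\Delta)/\varepsilon)$ whenever $k\ge3$ and $\varepsilon\le\min\{1/4,1/H_k\}$ (Theorem 12). For approval ballots our lower bound is $\Omega(1/\varepsilon)$. We also show that, for fixed $\delta$ and $\varepsilon$, a ratio of $O(\log(2\Delta)\log 2k)$ is compatible with a $(1+O(\delta))$-approximate core, up to $O(\delta^{-4})$ projects and with the same margin (Theorem 13).

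The landslide ratio resembles the unpopularity factor of matchings [McCutchen, 2008], except that only large gains count. The closest notion for public goods that we know of is the harm ratio of Ebadian et al. [2024], which asks how much agents can gain while hurting only specified others. Its guarantees rest on a convexity condition that indivisible projects need not satisfy. In PB, the inefficiency of proportional rules has mostly been measured by total welfare or coverage [Fairstein et al., 2022, Baychkov et al., 2025]. Those measures do not record how many voters an improvement would hurt.

Our rule borrows the marginal analysis of Proportional Approval Voting [Aziz et al., 2017], harmonic numbers at real arguments [Lu et al., 2024], and a penalty on spending [Skowron, 2026a, Baychkov, 2026]. A single runoff against the utilitarian outcome was discussed by Papasotiropoulos et al. [2024], who noted that it can destroy proportionality. The new step is to penalize only spending above $b-c^*$, where $b$ is the budget. This yields a proportional outcome from which any number of lopsided runoffs can hurt only a few voters in total.

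## 2 Preliminaries

An election has a set $C$ of $m$ projects, a set $V$ of $n$ voters, and a budget $b$. Each project has a cost in $(0,b]$, and $c^*$ is the largest cost. An outcome $W\subseteq C$ is *feasible* if $\mathrm{cost}(W)\le b$.

Voter $i$ has an additive utility function $u_i\ge0$ and *supports* $c$ if $u_i(c)>0$. Everyone supports some project, and we write $u_i^*=\max_c u_i(c)$. For *approval ballots with cost utilities*, $u_i(c)$ equals $\mathrm{cost}(c)$ if $i$ approves $c$ and is zero otherwise.

The *spread* $\Delta$ is the largest value of $u_i^*/u_i(c)$ over voters $i$ and projects $c$ that they support. By $k$ we denote the largest number of projects that one voter supports in a feasible outcome. In particular, $k$ is at most the length of the longest ballot. We write $\log$ for the binary logarithm and $x_+$ for $\max(x,0)$.

**Definition 1 (Landslide).** In a move from $W$ to $W'$, voter $i$ *doubles* if $u_i(W')\ge 2u_i(W)$ and $u_i(W')>0$. She *loses* if $u_i(W')<u_i(W)$. A feasible $W'$ is an *$h$-landslide* against $W$ if the number of voters who double exceeds $h$ times the number who lose. The *landslide ratio* of $W$ is the least $h\ge 0$ for which no $h$-landslide against $W$ exists, or $\infty$ if there is no such $h$. ⌟

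Every loss counts, however small. A large ratio therefore indicates a change to which comparatively few voters have any objection.

A nonempty group $S$ *affords* a nonempty set $T\subseteq C$ *with margin* $\varepsilon$ if
$$\mathrm{cost}(T)+\varepsilon c^*\le |S|\cdot b/n .$$
The *uniform value* of $T$ for voter $i$ is
$$\mathrm{val}_i(T)=\mathrm{cost}(T)\cdot\min_{c\in T}\frac{u_i(c)}{\mathrm{cost}(c)}\;\le\; u_i(T).$$

**Definition 2.** An outcome $W$ satisfies *uniform EJR up to one with margin $\varepsilon$* if, whenever $S$ affords $T$ with margin $\varepsilon$, some $i\in S$ has
$$u_i(W)+u_i^*\ge \mathrm{val}_i(T).$$
It is in the *core up to one with margin $\varepsilon$* if the same holds with $u_i(T)$ in place of $\mathrm{val}_i(T)$. ⌟

For approval ballots with cost utilities, $\mathrm{val}_i(T)$ equals $\mathrm{cost}(T)$ if $i$ approves all of $T$, and is zero otherwise. The demand is then the ordinary EJR demand. For other utilities it is close to the weak EJR of Skowron [2026b]. Measuring the slack by the most valuable project follows Fain et al. [2018].

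We use the following result in Proposition 6 and Theorem 13 only.

**Theorem 1** [Skowron, 2026a]**.** *Every election with additive utilities has a feasible outcome in the core up to one with margin $0$.*

## 3 Limitations of Exact Proportionality and of Overspending

### 3.1 Helenka Paradox

BOS gives each voter an account $b_i$, initially $b/n$. A project $c$ is $(\alpha,\rho)$-affordable, for $\alpha\in(0,1]$, if $\alpha\,\mathrm{cost}(c)=\sum_i\min(b_i,\alpha\rho\, u_i(c))$. Among the projects that fit in the remaining budget, BOS repeatedly selects one with the least $\rho/\alpha$ and charges its supporters. The freedom to overspend can produce the Helenka Paradox in reverse.

**Proposition 2.** *Let $n\ge9$ be divisible by $3$. There are elections with $n$ voters, approval ballots, cost utilities, $\Delta=1$ and $k\le2$ in which, respectively,*

1. *every feasible outcome satisfying uniform EJR up to one with margin $0$, including that of Equal Shares, has landslide ratio at least $n-1$;*
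2. *the outcome of BOS has landslide ratio at least $n/6$.*

*Proof.* Let $b=n$. In the first election, $n-1$ voters approve a project of cost $n$. The last voter approves two projects of cost $1/2$. The axiom forces one of the cheap projects, and Equal Shares buys both. Moving to the expensive project makes $n-1$ voters double and one lose.

In the second election, $2n/3$ voters form pairs, and each pair approves its own project of cost $3$. Every other voter approves her own project of cost $9/n$. A pair's project is $(2/3,1/2)$-affordable, so it has $\rho/\alpha=3/4$. A single voter's project has $\rho/\alpha\ge1$. Hence BOS spends the whole budget on the pairs. Dropping one of their projects pays for all the single voters, so $n/3$ voters double and two lose. ∎

### 3.2 Tail Utilities

With range ballots, some landslides cannot be avoided even if proportionality is abandoned.

**Proposition 3.** *For every integer $d\ge1$ there is an election with $\Delta=2^d$ and $k=1$ in which every feasible outcome has landslide ratio at least $d$.*

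*Proof.* Take voters and projects indexed by $0,\dots,d$. Every project costs $b$, and $u_i(c_j)=2^{(i+j)\bmod(d+1)}$. A move from any project to its cyclic successor makes $d$ voters double and one lose. The empty outcome has infinite ratio. ∎

One may prefer the project in "up to one" to come from the group's own proposal, as Neoh and Teh [2026] do. Under that reading the axiom itself forces the Tail Utilities problem, even with equal costs and a full project of margin.

**Proposition 4.** *Replace $u_i^*$ by $\max_{c\in T}u_i(c)$ in the definition of uniform EJR. For every integer $s\ge5$ there is a unit-cost election with $k=s^2$ and $\Delta=2k$ in which every feasible outcome satisfying the resulting axiom with margin $1$ has landslide ratio at least $\sqrt k/4-1$.*

*Proof.* There are $s^2$ districts of $s$ voters each, and $b=s^2$. There are $s^2$ common projects, each worth $1$ to everyone. Each district also has a local project, worth $2s^2$ to $s-1$ of its voters and nothing to anyone else.

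Let $W$ satisfy the axiom and contain $a$ local projects. Let $S$ consist of the voters who support none of them. Each member of $S$ has utility at most $s^2-a$, and $|S|\,b/n=s^2-a+a/s$. If $a\ge3s$, then $S$ affords $s^2-a+2$ common projects with margin $1$, which violates the axiom. Thus $a<3s$.

Now move to the outcome consisting of all local projects. At least $(s^2-3s)(s-1)$ voters double, and at most $a(s-1)+s^2<4s^2$ lose. The quotient exceeds $s/4-1$. ∎

## 4 Repeated Runoffs

In this section and the next, we scale the costs so that $b=n$, and each voter's utilities so that $u_i^*=1$. Definitions 1 and 2 are unaffected. The margin condition becomes $\mathrm{cost}(T)+\varepsilon c^*\le|S|$. A voter's utility for a feasible outcome is either $0$ or lies in $[1/\Delta,k]$.

The direct way to remove landslides is to concede them.

**Runoffs with threshold $h$.** Start from a feasible outcome $W_0$. As long as there is an $h$-landslide against the current outcome, move to any such landslide.

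By Proposition 3 this process can cycle. A potential function gives a condition under which it stops and does little harm.

**Lemma 5.** *Let $L,g,D,z>0$. Let $F(W)=\sum_i f_i(u_i(W))$, where each $f_i$ is nondecreasing, $f_i(0)=0$ and $f_i(k)\le L$. Suppose that the term of voter $i$ grows by at least $g$ whenever she doubles, and that $F(W)\le F(W_0)+D$ for every feasible $W$. If $h\ge(L+D/z)/g$, then the runoffs terminate, and fewer than $z$ voters end up worse off than in $W_0$.*

*Proof.* Consider a move in which $G$ voters double and $Z$ lose. Since $G>hZ$, the potential grows by at least $gG-LZ>(D/z)Z\ge0$. So no outcome is visited twice. The total growth is at most $D$, and hence the values of $Z$ add up to less than $z$. ∎

**Proposition 6.** *For additive utilities and $\varepsilon>0$, some feasible outcome in the core up to one with margin $\varepsilon$ has landslide ratio at most $\log(2\Delta k)\left(1+\frac{b}{\varepsilon c^*}\right)$.*

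*Proof.* Take $W_0$ from Theorem 1. Let $f_i(u)=\log(2\Delta u)$ for $u\ge1/\Delta$, and $f_i(u)=0$ otherwise. Apply Lemma 5 with $g=1$, $L=\log(2\Delta k)$, $D=nL$ and $z=\varepsilon c^*$. Suppose $S$ affords $T$ with margin $\varepsilon$. Its members who are not worse off in the final outcome $W$ afford $T$ with margin $0$. One of them has $u_i(T)\le u_i(W_0)+1\le u_i(W)+1$. ∎

This suffices when some project takes a constant fraction of the budget, as in Helenka. To remove the factor $b/c^*$, we need a proportional starting point whose potential is already almost maximal.

## 5 Method of Priced Reserve

Extend the harmonic numbers to real $u\ge0$ by
$$H(u)=\sum_{j\ge1}\Big(\frac1j-\frac1{j+u}\Big),\qquad\text{so that}\qquad H(u+1)-H(u)=\frac1{u+1}.$$
This function barely rewards the doubling of a very small utility. We therefore correct it on $[0,1]$:
$$N(u)=\min\Big\{1,\frac{\log(1+2\Delta u)}{\log(1+\Delta)}\Big\},\qquad Q(u)=1-(1-u)_+^2,\qquad \varphi=H+\frac{N-Q}{18}.$$
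Let $F(W)=\sum_i\varphi(u_i(W))$.

**Method of Priced Reserve.** Choose a set $W_0$ that maximizes
$$\Psi(W)=F(W)-\max\{\mathrm{cost}(W),\,n-c^*\}$$
over all subsets of $C$, feasible or not. Then hold runoffs with threshold $h$, starting from $W_0$.

Spending up to $n-c^*$ is free, and each further unit costs one unit of score. We will see that a maximizer never exceeds the budget.

**Example 1.** In Helenka, 403 voters approve project A, which costs the whole budget, and 11 approve project B, which costs $6/310$ of it. After scaling, $n=c^*=414$ and $\mathrm{cost}(B)\approx8$. The values of $\Psi$ on $\emptyset,\{A\},\{B\},\{A,B\}$ are approximately $0,-11,3,-8$, so $W_0=\{B\}$. For $\varepsilon=0.1$, Theorem 8 below allows $h=22$. As $403>22\cdot11$, the rule moves to $\{A\}$ and stops. ⌟

**Lemma 7.** *The function $\varphi$ has the following properties.*

(a) *It is concave and nondecreasing, $\varphi(0)=0$, and $0\le\varphi(u)-H(u)\le(1-u)_+^2/18$.*

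(b) *If $x_1,\dots,x_r\in[0,1]$ sum to $u$, then $\sum_j\big(\varphi(u)-\varphi(u-x_j)\big)\le1$.*

(c) *If $u\ge0$, $y\ge u+1$ and $0\le x\le\min\{1,y/2\}$, then $\varphi(u+x)-\varphi(u)\ge x/y$. In particular, $\varphi(u+x)-\varphi(u)\ge x/(u+2)$ for all $x\in[0,1]$.*

(d) *When a voter doubles, her term in $F$ grows by at least $1/(31\log(2\Delta))$. If $\Delta=1$, it grows by at least $1/2$.*

*Proof.* (a) The function $N$ is concave and nondecreasing, with $N(0)=0$ and $N(1/2)=1$. Thus $Q(u)\le\min\{1,2u\}\le N(u)\le1$, which gives the bounds on $\varphi-H$.

The function $H-Q/18$ is continuously differentiable. On $[0,1)$ its second derivative is at most $-2/(1+u)^3+1/9<0$. On $[1,\infty)$ it differs from $H$ by a constant. So it is concave and increasing, and adding $N/18$ preserves both properties.

(b) Assume $u>0$ and put $t=\min\{u,1\}$. By concavity, the $j$-th summand is at most $(x_j/t)(\varphi(u)-\varphi(u-t))$. If $u\le1$, the sum is at most $\varphi(u)\le\varphi(1)=1$. Otherwise, by (a), it is at most $u\,(H(u)-H(u-1))=1$.

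(c) The slope $(\varphi(u+x)-\varphi(u))/x$ is nonincreasing in both $u$ and $x$. We may therefore take $u=y-1$ and $x=\min\{1,y/2\}$. If $y\ge2$, the increment is $H(y)-H(y-1)=1/y$. Otherwise $u<1$ and $x=(1+u)/2$. Keeping only the first term of the series below gives
$$H(u+x)-H(u)-\frac{x}{u+1}=\sum_{j\ge1}\frac{x(1-x)}{(j+u)(j+u+x)(j+u+1)}\ge\frac{1-u}{6(1+u)(2+u)}\ge\frac{(1-u)^2}{18}.$$
The last step uses $(1-u^2)(2+u)\le3$. By (a), replacing $H$ with $\varphi$ lowers the increment by at most $(1-u)^2/18$. The second statement is the case $y=u+2$.

(d) Let the new utility be $2t\ge1/\Delta$. The growth is at least $\varphi(2t)-\varphi(t)$. If $t\le1/4$, then, since $H-Q/18$ is increasing and $2\Delta t\ge1$,
$$\varphi(2t)-\varphi(t)\ge\frac{1}{18\log(1+\Delta)}\log\frac{1+4\Delta t}{1+2\Delta t}\ge\frac{\log(3/2)}{18\log(2\Delta)}\ge\frac1{31\log(2\Delta)}.$$
If $t>1/4$, then concavity and (c) give
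$$\varphi(2t)-\varphi(t)\ge t\,\big(\varphi(2t+1)-\varphi(2t)\big)\ge \frac{t}{2t+2}\ge\frac1{10}.$$
For $\Delta=1$ all utilities are integers, and it suffices to note that $H_1=1$ and $H_{2u}-H_u\ge1/2$ for $u\ge1$. ∎

### 5.1 Proportionality and Landslide Guarantees

We can now prove the main result.

**Theorem 8.** *Consider an election with additive utilities. Let $\varepsilon>0$ and*
$$h=31\log(2\Delta)\,(H_k+1/\varepsilon).$$
*If $\Delta=1$, one may instead take $h=2(H_k+1/\varepsilon)$. The Method of Priced Reserve returns a feasible outcome $W$ such that*

1. *the landslide ratio of $W$ is at most $h$;*
2. *$W$ satisfies uniform EJR up to one with margin $\varepsilon$;*
3. *whenever $S$ affords $T$ with margin $\varepsilon$, some $i\in S$ has $u_i(T)\le2u_i(W)+2u_i^*$.*

*Proof.* We first check that the runoffs start within the budget.

**Claim 9.** *Every set $X$ with $\mathrm{cost}(X)>n$ contains a project whose removal increases $\Psi$. In particular, $W_0$ is feasible.*

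*Proof.* For each $c\in X$ we have $\mathrm{cost}(X\setminus\{c\})>n-c^*$. Hence
$$\Psi(X)-\Psi(X\setminus\{c\})=F(X)-F(X\setminus\{c\})-\mathrm{cost}(c).\tag{1}$$
By Lemma 7(b), the sum of these differences over $c\in X$ is at most $n-\mathrm{cost}(X)<0$. ∎

**Claim 10.** *The runoffs terminate, and fewer than $\varepsilon c^*$ voters are worse off in $W$ than in $W_0$.*

*Proof.* On feasible outcomes, the penalty in $\Psi$ lies between $n-c^*$ and $n$. As $W_0$ maximizes $\Psi$, every feasible $X$ satisfies $F(X)\le F(W_0)+c^*$. Apply Lemma 5 with $L=H_k$, $D=c^*$, $z=\varepsilon c^*$ and $g$ from Lemma 7(d). ∎

Termination gives the first statement. For the other two, observe that adding a project raises the penalty by at most its cost. Therefore
$$F(W_0\cup\{c\})-F(W_0)\le\mathrm{cost}(c)\qquad\text{for all }c\notin W_0.\tag{2}$$
Write $w_i=u_i(W_0)$. Let $S$ afford $T$ with margin $\varepsilon$, and let $S'=\{i\in S: w_i\le u_i(W)\}$. By Claim 10,
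$$|S'|>\mathrm{cost}(T).\tag{3}$$

Suppose that $(S,T)$ violates the second statement. Put $y_i=\mathrm{val}_i(T)$. Every $i\in S'$ then has
$$w_i+1<y_i\le u_i(T).$$
No project is worth more than $1$, so $T\setminus W_0$ contains at least two projects. The cheapest of them, $c$, has $\mathrm{cost}(c)\le\mathrm{cost}(T)/2$.

Let $x_i=y_i\,\mathrm{cost}(c)/\mathrm{cost}(T)$. Then $x_i\le y_i/2$, and $x_i\le u_i(c)\le1$ by the definition of uniform value. Lemma 7(c) yields
$$\varphi(w_i+u_i(c))-\varphi(w_i)\ge\frac{x_i}{y_i}=\frac{\mathrm{cost}(c)}{\mathrm{cost}(T)}\qquad\text{for all } i\in S'.$$
By (3), adding $c$ increases $F$ by more than $\mathrm{cost}(c)$. This contradicts (2).

Finally, suppose that $(S,T)$ violates the third statement. Every $i\in S'$ then has $u_i(T\setminus W_0)>w_i+2$. Summing (2) over $T\setminus W_0$ and using Lemma 7(c), we get
$$\mathrm{cost}(T)\ge\sum_{i\in S'}\frac{u_i(T\setminus W_0)}{w_i+2}>|S'|,$$
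which contradicts (3). ∎

To compare with BOS, we restate the guarantee without a margin.

**Corollary 11.** *Assume approval ballots with cost utilities, and let $W$ be the outcome from Theorem 8. If all members of a nonempty group $S$ approve all of $T$ and $\mathrm{cost}(T)\le|S|\,b/n$, then some $i\in S$ has $u_i(W)\ge\mathrm{cost}(T)-(2+\varepsilon)c^*$, with utilities in their original units.*

*Proof.* We may assume $\mathrm{cost}(T)>(1+\varepsilon)c^*$. Delete projects from $T$ until their total cost first reaches $\varepsilon c^*$. The remaining set costs more than $\mathrm{cost}(T)-(1+\varepsilon)c^*$, and $S$ affords it with margin $\varepsilon$. Apply Theorem 8 together with $u_i^*\le c^*$. ∎

For $\varepsilon=1$ the loss is $3c^*$ for every group. The corresponding loss under BOS is of order $c^*n/|S|$ in the worst case [Papasotiropoulos et al., 2024].

### 5.2 Optimality of the Trade-off

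The Helenka Paradox calls for a factor of $1/\varepsilon$, and Proposition 3 for a factor of $\log\Delta$. The next construction shows that the two factors multiply.

**Theorem 12.** *For all $\Delta\ge1$ and $\varepsilon\in(0,1/4]$ there is an election with additive utilities, spread at most $\Delta$ and $k\le3$, in which every feasible outcome satisfying uniform EJR up to one with margin $\varepsilon$ has landslide ratio at least $\log(2\Delta)/(36\varepsilon)$. For $\Delta=1$ the election can be taken to have approval ballots and cost utilities.*

*Proof.* Let $r=\max\{1,\lfloor\log(2\Delta)/3\rfloor\}$ and $b=n=\lfloor r/(2\varepsilon)\rfloor$. Then $n\ge2r$ and $n\ge r/(3\varepsilon)$, so
$$n-r\ge\frac r{6\varepsilon}\ge\frac{\log(2\Delta)}{36\varepsilon}.$$
There is a minority of $r$ voters and a majority of $n-r$ voters. The projects are as follows, and all utilities not listed are zero.

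- There are two *common* projects of cost $r/4$, each worth $1$ to every minority voter.
- Each minority voter has a *private* project of cost $1/4$, worth $1$ to her.
- For $j=0,\dots,3r-1$, a *large* project $A_j$ costs $n-j/4$ and is worth $2^{-j}$ to every majority voter. If $r=1$, we keep only $A_0$.

The spread is at most $\Delta$, and $c^*=n$. Each large project costs more than $n/2$, so at most one can be selected. Hence $k\le 3$.

Let $W$ be feasible and satisfy the axiom. The minority affords the two common projects with margin $\varepsilon$, because $r/2+\varepsilon n\le r$. Their uniform value is $2$, so some minority voter has utility at least $1$. Thus $W$ spends $s/4$ on the minority, for an integer $s$ with $1\le s\le3r$. If $W$ contains $A_j$, then $j\ge s$.

It remains to find a move in which $n-r$ voters double and one loses. If $r=1$, move to $\{A_0\}$. If $r\ge2$, first save $1/4$ at the expense of a single voter: drop a private project if $W$ has one, and otherwise replace a common project by $r-1$ private ones. Then select $A_{s-1}$ in place of the current large project, if any. The new outcome costs exactly $n$, and every majority voter doubles.

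For $r=1$, each voter supports only projects of equal cost. Rescaling her utilities turns them into cost utilities. ∎

Theorems 8 and 12 together show that the optimal ratio is $\Theta(\log(2\Delta)/\varepsilon)$ for $k\ge3$ and $\varepsilon\le\min\{1/4,1/H_k\}$. The lower bound also applies to the core, which is the stronger requirement.

### 5.3 Method of Priced Reserve Plus

For proposals whose projects differ in value for money, Theorem 8 guarantees about half of their utility. This factor can be brought close to one by adding a term that pulls the voters towards their utilities in a core outcome.

**Priced Reserve Plus.** Fix $\delta\in(0,1/6]$, and let $\Lambda=2/\delta^3$ and $K=4/\delta^4$. Let $R$ be an outcome given by Theorem 1 for the budget $(1-2\delta)n$, and put $a_i=u_i(R)$. Define
$$q_i(u)=\Big(\frac1{\max\{u,1\}}-\frac1{a_i}\Big)_+\quad\text{if }a_i\ge K,\qquad q_i(u)=0\quad\text{otherwise}.$$
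Run the Method of Priced Reserve with the term of voter $i$ replaced by
$$f_i(u)=\delta\varphi(u)+\Lambda\int_0^u q_i(t+1)\,dt .$$

Results marked with ♠ are proved in Appendix A.

**Theorem 13 (♠).** *Consider an election with additive utilities. Let $\varepsilon>0$, $\delta\in(0,1/6]$ and*
$$h=31\log(2\Delta)\Big(\frac{3H_k}{\delta^4}+\frac1{\delta\varepsilon}\Big).$$
*Priced Reserve Plus returns a feasible outcome $W$ with landslide ratio at most $h$. For all nonempty $S$ and $T$ with $(1+4\delta)\,\mathrm{cost}(T)+\varepsilon c^*\le|S|\,b/n$, some $i\in S$ has*
$$u_i(T)\le(1+\delta)\,u_i(W)+5\delta^{-4}u_i^* .$$

### 5.4 Computation

Both rules search over all outcomes. For the basic rule, the maximization of $\Psi$ can be replaced by local search at a small loss, which leaves only the search for landslides. A *challenger* is a procedure that, given a feasible outcome, either returns an $h$-landslide against it or gives up.

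**Proposition 14 (♠).** *Assume rational input, let $\varepsilon\in(0,1]$ be rational, and take $h$ as in Theorem 8. With time and number of challenger calls polynomial in the input size and $1/\varepsilon$, one can find a feasible outcome $W$ on which the challenger gives up. Moreover, whenever $S$ affords $T$ with margin $3\varepsilon$, some $i\in S$ has $u_i(W)+2u_i^*\ge\mathrm{val}_i(T)$.*

For instance, a polynomial-time challenger can try all exchanges of a constant number of projects, together with the outcomes of Equal Shares, BOS and the greedy utilitarian rule.

## 6 Conclusion

The Helenka Paradox and Tail Utilities are instances of one phenomenon, a defeat by a landslide. Exact proportionality and bounded overspending both allow landslides that are linear in the number of voters. For uniform EJR up to one project, a margin of $\varepsilon c^*$ reduces the ratio to $O(\log(2\Delta)(1/\varepsilon+\log 2k))$, which is optimal for small margins.

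Several questions remain. We do not know whether the term $\log k$ is necessary, or whether the factor $\log(2\Delta)$ is necessary for approval ballots. We also do not know whether the core up to one with a margin admits the bound of Theorem 8, or whether all landslides can be excluded in polynomial time. Our constants are not optimized, and we have not evaluated the rules on real elections.

## Appendix A. Deferred Proofs

### Proof of Theorem 13

Let $F$ and $\Psi$ be defined from the functions $f_i$. Let $W_0$ maximize $\Psi$, and put $w_i=u_i(W_0)$. Relations (1) and (2) do not depend on the form of $F$, so they still hold.

Each $q_i$ is nonincreasing and $u_i(c)\le1$. Adding a project $c$ to $W_0$ therefore raises the integral in $f_i$ by at least $u_i(c)\,q_i(w_i+2)$. Removing a project $c$ from $W_0$ lowers it by at most $u_i(c)\,q_i(w_i)$.

*Feasibility.* Suppose $\mathrm{cost}(W_0)>n$. By (1), removing any $c\in W_0$ lowers $F$ by at least $\mathrm{cost}(c)$. Summing over $W_0\setminus R$ and using Lemma 7(b) gives
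$$\mathrm{cost}(W_0\setminus R)\le\delta n+\Lambda\sum_i q_i(w_i)\,u_i(W_0\setminus R).$$
Summing (2) over $R\setminus W_0$ gives
$$\mathrm{cost}(R\setminus W_0)\ge\Lambda\sum_i q_i(w_i+2)\,u_i(R\setminus W_0).$$
We subtract the second inequality from the first, and add the nonnegative terms $\Lambda\,(q_i(w_i)-q_i(w_i+2))\,u_i(W_0\cap R)$ on the right. This yields
$$\mathrm{cost}(W_0)-\mathrm{cost}(R)\le\delta n+\Lambda\sum_i\big(w_i\,q_i(w_i)-a_i\,q_i(w_i+2)\big).$$
A summand with $a_i<K$ is zero. Every other summand is at most
$$\Big(1-\frac{w_i}{a_i}\Big)_+-\Big(\frac{a_i}{w_i+2}-1\Big)_+\le\frac2{a_i}+\Big(1-\frac{w_i+2}{a_i}\Big)_+-\Big(\frac{a_i}{w_i+2}-1\Big)_+\le\frac2K,$$
because $(1-t)_+\le(1/t-1)_+$ for $t>0$. As $2\Lambda/K=\delta$, we obtain $\mathrm{cost}(W_0)\le\mathrm{cost}(R)+2\delta n\le n$, a contradiction.

*Runoffs.* We have $f_i(k)\le\delta H_k+\Lambda\ln(1+k)\le3H_k/\delta^3$. When voter $i$ doubles, her term grows by at least $\delta/(31\log(2\Delta))$. As in Claim 10, Lemma 5 applies with $D=c^*$ and $z=\varepsilon c^*$. So the runoffs end in an outcome $W$ of landslide ratio at most $h$, in which fewer than $\varepsilon c^*$ voters are worse off than in $W_0$.

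*Proportionality.* Suppose $(S,T)$ violates the statement. The set $S'=\{i\in S:w_i\le u_i(W)\}$ has more than $(1+4\delta)\,\mathrm{cost}(T)$ members, and each of them satisfies
$$u_i(T)>(1+\delta)w_i+K+1.\tag{4}$$
Call $i\in S'$ *short* if $a_i\ge K$ and $a_i\ge(1+\delta)(w_i+2)$. A short voter has
$$q_i(w_i+2)\ge\frac{\delta}{2(w_i+2)}\qquad\text{and, by (4),}\qquad u_i(T\setminus W_0)\ge\delta(w_i+2).$$
When (2) is summed over $T\setminus W_0$, she contributes at least $\Lambda\delta^2/2=1/\delta$ to the left-hand side. Hence at most $\delta\,\mathrm{cost}(T)$ voters are short.

Every other member of $S'$ has $a_i\le(1+\delta)w_i+K$, and thus $u_i(T)>u_i(R)+1$ by (4). The number of these voters exceeds
$$(1+3\delta)\,\mathrm{cost}(T)\ge\frac{\mathrm{cost}(T)}{1-2\delta},$$
where we used $\delta\le1/6$. They afford $T$ under the budget $(1-2\delta)n$, contrary to the choice of $R$. ∎

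### Proof of Proposition 14

If $C$ is feasible, return it. Otherwise $c^*>n/m$. Put $\theta=\varepsilon c^*/(2m^2)$, and fix a rational approximation $\tilde\Psi$ of $\Psi$ with error at most $\theta/(10m)$. It can be evaluated in polynomial time, since truncating the series for $H(u)$ after $J$ terms causes an error of at most $u/J$. Start with $X=\emptyset$ and proceed as follows.

1. If some $c\notin X$ has $\tilde\Psi(X\cup\{c\})\ge\tilde\Psi(X)+\theta$, add it to $X$. While $X$ is infeasible, remove the project that leaves $\tilde\Psi$ largest. Repeat this step until no such $c$ exists.
2. Hold runoffs from $X$, using the challenger. If an outcome $Y$ with $\tilde\Psi(Y)\ge\tilde\Psi(X)+\theta$ is reached, set $X=Y$ and go to Step 1. Otherwise return the outcome $W$ on which the challenger gives up.

*Running time.* By Claim 9, each removal lowers $\tilde\Psi$ by at most $\theta/(5m)$. Every completed update of $X$ therefore raises $\tilde\Psi$ by at least $\theta/2$. On feasible outcomes $\Psi$ lies in $[-n,nH_k]$, so there are polynomially many updates.

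By the calculation in Lemma 5, a runoff raises $F$ by more than $1/\varepsilon\ge1$ if someone loses. If nobody loses, it raises $F$ by at least $1/(31\log(2\Delta))$. So each execution of Step 2 has polynomial length.

*Proportionality.* At the end, $\Psi(W)<\Psi(X)+2\theta$, and hence $F(W)-F(X)<c^*+2\theta\le2c^*$. Each runoff raises $F$ by more than $1/\varepsilon$ per losing voter. Thus fewer than $2\varepsilon c^*$ voters are worse off in $W$ than in $X$. Moreover, every $c\notin X$ has
$$F(X\cup\{c\})-F(X)<\mathrm{cost}(c)+2\theta .$$

Suppose $(S,T)$ violates the statement. Then more than $\mathrm{cost}(T)+\varepsilon c^*$ members of $S$ have $u_i(X)+2<\mathrm{val}_i(T)$. By Lemma 7(c), adding any $c\in T\setminus X$ raises the term of each such voter by at least $\mathrm{cost}(c)/\mathrm{cost}(T)$. It follows that
$$\varepsilon c^*\cdot\frac{\mathrm{cost}(c)}{\mathrm{cost}(T)}<2\theta,\qquad\text{that is,}\qquad\mathrm{cost}(c)<\frac{\mathrm{cost}(T)}{m^2}.$$
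Hence $\mathrm{cost}(T\cap X)\ge(1-1/m)\,\mathrm{cost}(T)$. Since $\mathrm{val}_i(T)\le m$, each of these voters has
$$u_i(X)\ge(1-1/m)\,\mathrm{val}_i(T)\ge\mathrm{val}_i(T)-1,$$
a contradiction. ∎
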